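# The Total Regret of Q-function Reuse When No Entry Is Frozen

Claude

*Autonomous unpublished manuscript*

## Abstract

Tkachuk, Ganapathi Subramanian and Taylor showed that $Q$-learning has square-root regret, independent of the state space, if its initial table is exact in all but one entry and the exact entries are frozen. They asked what happens without freezing. We show that the guarantee is lost for every choice of count-based learning rates and bonuses. With $m$ overestimated entries and $K$ episodes, the best state-independent regret is $m^{1/3}K^{2/3}$, up to logarithmic and horizon factors. For $m\ge2$ the lower bound also covers every nonlinear update that is monotone and commutes with adding a constant. The last condition is essential, since a monotone update that rounds to a grid recovers regret of order $\sqrt{mK}$. Finally, we determine the worst-case regret of unfrozen UCB-Hoeffding up to a constant factor for large $K$.

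## 1 Introduction

A reinforcement learning (RL) agent that starts from nothing has regret that grows with the number of states and actions. Transfer learning tries to avoid this cost by using a task that has already been solved [9]. Its simplest form is $Q$-function reuse, in which the agent copies a pre-trained table and continues learning.

Tkachuk et al. [10] analyzed reuse for $Q$-learning with UCB-Hoeffding [4]. Their *Max-Optimal Initialization* equals $Q^*$ except at one first-step entry, which is set to the horizon $H$. Only that entry is updated. Over $T$ steps they obtain regret $\tilde O(\sqrt{H^2T})$, compared with $\tilde O(\sqrt{H^4SAT})$ from scratch. Freezing the other entries requires knowing where the error is. Their experiment suggests that freezing matters, and their third direction for future work is to remove it.

Later work gives guarantees without knowledge of the error locations. Golowich and Moitra [2, Theorem 1.1] obtain regret $\tilde O(\sqrt{H^5mT})$ when $m$ entries are overestimated and optimal actions are unique. Gupta et al. [3] use a shaped value function to limit exploration, and Li and Zhang [6] treat function approximation. These algorithms keep the pre-trained values and consult them throughout learning. Ordinary reuse overwrites them, and fine-tuning has been observed to undo pre-training [7]. Lower bounds specific to $Q$-learning, such as [5], concern the horizon dependence of learning from scratch. We know of none for an almost exact initialization. We therefore ask:

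> If every entry of a reused $Q$-function keeps being updated, can $Q$-learning be tuned to have square-root regret that does not depend on the state space?

We show that it cannot, and that the best exponent is $2/3$. A rule that corrects a wrong entry quickly must also respond to noise at exact entries. To keep playing optimal actions, it must then inflate their values. This inflation is passed to the previous step, where it can hide a single error for a constant fraction of the run.

## 2 Preliminaries

We use the episodic setting of [4, 10]. An MDP has $S$ states, $A$ actions, horizon $H$, transitions $\mathbb P_h$, and deterministic rewards $r_h(x,a)\in[0,1]$. The agent plays $K$ episodes with i.i.d. initial states. Let $T=KH$ and $\iota=3\ln(2T)$. The optimal values satisfy
$$Q_h^*=r_h+\mathbb P_hV_{h+1}^*,\qquad V_h^*(x)=\max_aQ_h^*(x,a),\qquad V_{H+1}^*=0.$$

An *entry* is a triple $(x,a,h)$, and its *gap* is $V_h^*(x)-Q_h^*(x,a)$. The total regret is $\mathrm{Regret}(K)=\sum_k(V_1^*-V_1^{\pi^k})(x_1^k)$. By telescoping, its expectation equals the expected sum of the gaps of all entries played.

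A table $\hat Q$ is **$m$-optimal** if it equals $Q^*$ outside a set of at most $m$ entries, on which $Q^*\le\hat Q\le H$. We call an entry *exact* if $\hat Q=Q^*$ there, and *wrong* otherwise. The agent is not told which entries are wrong. We assume $1\le m\le K$.

## 3 Results

An *update rule* is a family of maps $f_{h,t}:\mathbb R^2\to\mathbb R$, which may depend on $S,A,H,K$ and $m$.

**Algorithm 1: $Q$-function reuse without freezing.** Set $Q\leftarrow\hat Q$. At step $h$ of each episode, in state $x$:

1. Play $a\in\arg\max_{a'}Q_h(x,a')$, breaking ties in any fixed order, and observe $x'$.
2. Form the target $y=r_h(x,a)+V_{h+1}(x')$, where $V_h(x)=\min\{H,\max_{a'}Q_h(x,a')\}$ and $V_{H+1}=0$.
3. If this is the $t$-th play of $(x,a,h)$, set $Q_h(x,a)\leftarrow f_{h,t}(Q_h(x,a),y)$.

We call the rule a **temporal-difference (TD) rule** if every $f_{h,t}$ is nondecreasing in both arguments and
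$$f_{h,t}(q+z,y+z)=f_{h,t}(q,y)+z\quad\text{for all }z.\tag{1}$$
Equivalently, $f_{h,t}(q,y)=q+\phi_{h,t}(y-q)$ with $\phi_{h,t}$ nondecreasing and 1-Lipschitz.

A TD rule is **linear** if $f_{h,t}(q,y)=(1-\alpha_{h,t})q+\alpha_{h,t}y+\theta_{h,t}$, with $\alpha_{h,t}\in[0,1]$ and $\theta_{h,t}\in\mathbb R$. This covers all count-based learning rates and bonuses, including negative or oscillating bonuses. Nonlinear TD rules include clipped TD errors and different learning rates for positive and negative errors.

Our main result is the following lower bound.

**Theorem 1 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $H\ge3$, $K\ge2$, $A=2$ and $S\ge K^6$. Fix any TD rule if $m\ge2$, or any linear rule if $m=1$. Then there are an MDP and an $m$-optimal table, with wrong entries equal to $H$, for which*
$$\mathbb E\,\mathrm{Regret}(K)\ge c\,\frac{H\,m^{1/3}K^{2/3}}{\log^5K}.$$
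*If $m=1$ and the rule does not depend on $h$, the table can be taken to be the Max-Optimal Initialization.*

The exponents of $m$ and $K$ are attained by a rule of the usual form
$$f_{h,t}(q,y)=(1-\alpha_t)q+\alpha_t(y+b_t).\tag{2}$$

**Theorem 2 (Matching rule).** *Use (2) with $n=\lceil(T^2\iota/m^2)^{1/3}\rceil$, $\alpha_t=1/n$ and $b_t=2H\sqrt{\iota/\min\{t,n\}}$. For every MDP and every $m$-optimal table, the expected regret is $O(H^{5/3}(m\iota)^{1/3}K^{2/3})$.*

Next we consider the unfrozen algorithm from the experiments of [10].

**Theorem 3 (Unfrozen UCB-Hoeffding).** *Use (2) with $\alpha_t=\frac{H+1}{H+t}$ and $b_t=\kappa/\sqrt t$, where $\kappa\ge2\sqrt{H^3\iota}$. Let $H,A\ge2$, $S\ge3$ and $K\ge2\kappa^2S^2$. Under the Max-Optimal Initialization, the worst-case expected regret is $\Theta(\kappa H\sqrt{SK})$.*

For the usual choice $\kappa=\Theta(\sqrt{H^3\iota})$ this is $\Theta(\sqrt{H^4ST\iota})$. So an initialization with one wrong entry removes exactly the factor $\sqrt A$ from the bound of [4].

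Finally, condition (1) cannot be dropped from Theorem 1. Let $\lceil q\rceil_\zeta$ be the smallest multiple of $\zeta$ that is at least $q$.

**Theorem 4 (Ratchet rule).** *Let $\zeta=H\iota\sqrt{m/T}$, $\alpha_t=\frac{H+1}{H+t}$, $b_t=H^2\iota\alpha_t/\zeta$, and*
$$f_{h,t}(q,y)=\min\{\lceil q\rceil_\zeta,\ (1-\alpha_t)q+\alpha_t(y+b_t)\}.$$
*For every MDP and every $m$-optimal table, the expected regret is $O(H^2\iota\sqrt{mT})$.*

The rate $\sqrt{mT}$ already appears in [2]. Here it is reached by a monotone rule that keeps no copy of $\hat Q$ and satisfies (1) for every $z\in\zeta\mathbb Z$.

## 4 Proof for the Lower Bound

We assume that the rule has small regret on several test MDPs, and use the consequences to build an MDP on which it fails. We begin with conventions.

For bounded $K$, a single wrong first-step entry with gap $H-1$ proves the theorem if $c$ is small. So we take $K$ large. All $o(1)$ terms refer to $K\to\infty$, uniformly in $m$, $H$ and the rule. Set
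$$L=\lceil\log_2K\rceil,\quad N=\lfloor K/3\rfloor,\quad \epsilon=(m/K)^{1/3}L^{-5},\quad\gamma=14\epsilon L.$$
Then $1/K\le\epsilon\le L^{-5}$.

**Units.** A *leaf* is an absorbing state whose actions all pay the same constant reward. All other rewards are zero. We rescale values by $v\mapsto(v-\mu)/\mu$, where $\mu=(H-2)/2\ge H/6$. This preserves both classes of rules. A leaf entered at step 2 or 3 can now have any value in $[-1,1]$, and $H$ becomes a number $\bar H>1$.

**Laws.** Let $\nu$ be a distribution on $[-1,1]$ with at most $2K+1$ atoms. To give an entry the *law* $\nu$, we create $K^3$ private leaves for each atom. Playing the entry draws $v\sim\nu$ and moves to a uniformly random leaf of value $v$. The optimal value of the entry is then the mean of $\nu$. All entries are exact unless stated otherwise. Each MDP below has $O(K^5)$ states, and we pad it with unreachable ones.

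With probability at least $1-1/K$, no leaf is entered in two episodes. We may therefore study the *ideal process*, in which leaves always report their exact values. In this process, an entry with law $\nu$ receives i.i.d. targets from $\nu$. The gaps in an episode sum to at most 4, so the two expected regrets differ by at most 4.

It suffices to contradict the following assumption, since the regret in the original units is then at least $\mu(\epsilon K-4)$ on some MDP.

**(A)** On every MDP below, the ideal process has expected regret at most $\epsilon K$.

**Tests.** A *test at step $h\in\{1,2\}$ with $M$ copies* has $M$ states whose two actions have prescribed laws. Every episode is in a uniformly random copy at step $h$. For $h=2$ we arrange this with an initial state whose actions are identical. For any integer $n\le K/M$, each copy is visited at least $n$ times with probability at least $1/2$, because a binomial median is at least the floor of the mean.

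**Iterates.** Let $F_t^h(q;y)$ be the value of a step-$h$ entry that starts at $q$ and receives targets $y_1,\dots,y_t$. This map is nondecreasing in every argument and commutes with adding a constant to all of them. Hence it is 1-Lipschitz in the sup norm. For $q\le q'$, the difference $F_t^h(q';y)-F_t^h(q;y)$ is nonnegative and nonincreasing in $t$. Write $B_t^h=F_t^h(0;0,\dots,0)$.

### Proof Details

The first lemma shows that the rule must be nearly optimistic. It rests on the familiar way in which greedy play abandons a good action after bad luck (see, e.g., [1]).

**Lemma 4.1 (Forced optimism).** *Assume (A), and let $h\in\{1,2\}$.*

*(a) $B_t^h\ge-13\epsilon L$ for all $t\le N$.*

*(b) Let $Y_1,Y_2,\dots$ be i.i.d. from a law with mean $\bar\nu\ge-1/2$. With probability at least $1-4/L$, we have $F_t^h(\bar\nu;Y)\ge\bar\nu-\gamma$ for all $t\le N$.*

*Proof.* Suppose the two actions at a state have table values $q_t$ and $q'_t$ after $t$ plays. Greedy play implies:

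$(\ast)$ If $q_t<\min_{j<n}q'_j$ and the state is visited at least $t+n$ times, then the second action is played at least $n$ times.

(a) Let $D_t=-\min_{0\le j\le t}B_j^h$. Suppose $D_{2n-1}>D_{n-1}+13\epsilon$ for some $1\le n\le N$. Run a test with $M=\lfloor K/(3n)\rfloor\ge K/(6n)$ copies, whose actions have the constant laws $0$ and $-13\epsilon$. By $(\ast)$, a copy visited $3n$ times incurs regret at least $13\epsilon n$. The expected regret is at least $13\epsilon nM/2>\epsilon K$, contradicting (A).

Thus $D_{2n-1}\le D_{n-1}+13\epsilon$ for all $n\le N$. Starting from $D_0=0$ and taking $n=1,2,4,\dots$ gives $D_N\le13\epsilon L$.

(b) Run a test with one copy. Give the first action the law of $Y_1$ and the second the constant law $\bar\nu-\epsilon L$. By (a), $q'_j\ge\bar\nu-\gamma$ for $j\le N$. If the stated event fails, $(\ast)$ gives regret at least $\epsilon LN$. By (A), this has probability at most $K/(LN)\le4/L$. ∎

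The next two lemmas concern step 2, and we drop the superscript. Let $s=1/(2L)$, and let $U_1,U_2,\dots$ be i.i.d. with the Laplace density $g(u)=e^{-|u|/s}/(2s)$. Obtain $\tilde U_i$ by clipping $U_i$ to $[-1,1]$ and rounding toward zero to a multiple of $1/K$. Then $\tilde U_i$ has an allowed law with mean zero.

Since $Ke^{-1/s}=o(1)$, the Lipschitz property and Lemma 4.1(b) show that, with probability $1-o(1)$, for all $t\le N$ and all $q$,
$$|F_t(q;U)-F_t(q;\tilde U)|\le\gamma,\qquad F_t(0;\tilde U)\ge-\gamma,\qquad F_t(0;U)\ge-2\gamma.\tag{3}$$

Laplace noise lets us assign a learning rate to a nonlinear rule. Put $X_t(q)=F_t(q;U)-B_t$. Then
$$X_t=X_{t-1}+\psi_t(U_t-X_{t-1}),\qquad\psi_t(z):=\phi_{2,t}(z-B_{t-1})-\phi_{2,t}(-B_{t-1}).$$
Each $\psi_t$ is nondecreasing and 1-Lipschitz, with $\psi_t(0)=0$. Define $w_t=\mathbb E\,\psi_t'(U_1)$.

For $z>0$ we have $\Pr(U_1>z)=\Pr(U_1<-z)=s\,g(z)$, so Fubini's theorem gives $\mathbb E|\psi_t(U_1)|=sw_t$. A shift by $x$ changes $g$ by a factor of at most $e^{|x|/s}$. Therefore, for $|x|\le5s$,
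$$\mathbb E|\psi_t(U_1-x)|\le e^5sw_t,\qquad\mathbb E\,\psi_t'(U_1-x)\ge e^{-5}w_t.\tag{4}$$
Apply Markov's inequality to the total distance travelled by $X_t(q)$ until it leaves $(q-s,q+s)$. For $q\in\{0,4s\}$ and every integer $\tau\ge0$, this gives
$$\Pr\Big(\max_{t\le\tau}|X_t(q)-q|\ge s\Big)\le e^5\sum_{t\le\tau}w_t.\tag{5}$$

**Lemma 4.2 (Forced learning).** *Assume (A). Let $n_1=\lfloor(K/m)^{2/3}\rfloor$ and $w_*=e^{-5}/4$. Then $\sum_{t\le n_1}w_t\ge w_*$.*

*Proof.* Run a test at step 2 with $m$ copies. The first action has the law of $\tilde U_1$ and is initialized to $\bar H$. The second has the constant law $s$.

Let $P$ be the probability that $F_t(\bar H;\tilde U)>s$ for all $t<n_1$. On this event, a copy plays the first action in its first $n_1$ visits. The number of visits is independent of the targets, and $n_1\le K/m$. So (A) gives $Pmn_1s/2\le\epsilon K$, and hence $P\le8L^{-4}$.

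By (3) and monotonicity, with probability $1-o(1)$ some $t<n_1$ satisfies
$$X_t(4s)-X_t(0)\le s+3\gamma\le2s.$$
If the lemma failed, (5) would make this difference exceed $2s$ for all $t\le n_1$ with probability at least $1/2$. This is a contradiction. ∎

We now show that the rule inflates exact entries. Define
$$p=e^{-10}/50,\qquad n=L^2n_1,\qquad\eta=\frac{ps}{\sqrt{8n}},\qquad\sigma=\frac{p\eta}2.$$
For large $K$ and an absolute constant $c_0>0$,
$$8n\le N,\qquad c_0\epsilon L^3\le\sigma\le\frac1{L\sqrt n}.\tag{6}$$
Call the sequence $\tilde U$ *inflating* if all of the following hold:

1. $F_t(0;\tilde U)\ge-\gamma$ for $0\le t\le8n$.
2. $F_t(0;\tilde U)\ge\sigma$ for $n\le t\le8n$.
3. $F_t(\bar H;\tilde U)\ge\sigma$ for $0\le t\le8n$.

**Lemma 4.3 (Forced inflation).** *Assume (A). Then $\tilde U$ is inflating with probability at least $2p$.*

*Proof.* Let $\tau\le n_1$ be the first integer with $\sum_{t\le\tau}w_t\ge w_*$. Let $G$ be the event that $|X_t(0)|<s$ for all $t<\tau$. By (5), $\Pr(G)\ge3/4$.

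The difference $d_t=X_t(\eta)-X_t(0)$ lies in $[0,\eta]$ and is nonincreasing, with
$$d_{t-1}-d_t=\int_{X_{t-1}(0)}^{X_{t-1}(\eta)}\psi_t'(U_t-x)\,dx.$$
Condition on $U_1,\dots,U_{t-1}$ and use (4), noting that $\eta\le s$. For $t\le\tau$,
$$\mathbb E[d_{t-1}-d_t]\ge e^{-5}w_t\,\mathbb E\big[d_{t-1}\mathbb I[|X_{t-1}(0)|<s]\big]\ge e^{-5}w_t\,\mathbb E\big[d_\tau\mathbb I[G]\big].$$
Let $\ell=\mathbb E[\eta-d_\tau]$. Summing over $t$ gives $\ell\ge e^{-5}w_*(3\eta/4-\ell)$, so $\ell\ge\frac38e^{-5}w_*\eta\ge4p\eta$. Since $\eta-d_\tau\le\eta$,
$$\Pr(\eta-d_\tau\ge p\eta)\ge3p.\tag{7}$$

Next we use Le Cam's two-point argument. The KL divergence between $U_1$ and $U_1-\eta$ is $e^{-\eta/s}+\eta/s-1\le\eta^2/(2s^2)$. By Pinsker's inequality, the first $8n$ terms of $U$ and of $U-\eta$ are within total variation distance $p/2$. So (3) implies that, with probability at least $1-p/2-o(1)$,
$$F_t(\eta;U)=\eta+F_t(0;U-\eta)\ge\eta-2\gamma\quad\text{for all }t\le8n.\tag{8}$$

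The events in (3), (7) and (8) hold together with probability at least $2p$. Property 1 is part of (3). For $n\le t\le8n$,
$$F_t(0;\tilde U)\ge F_t(\eta;U)-d_\tau-\gamma\ge p\eta-3\gamma\ge\sigma,$$
because $\gamma=o(\sigma)$ by (6). Similarly, $F_t(\bar H;\tilde U)\ge\eta-3\gamma\ge\sigma$ for all $t\le8n$. ∎

The lemma guarantees inflation only during a window of visit counts. We therefore visit states at geometrically decreasing rates, so that some of them are inside the window at every time.

*Proof of Theorem 1.* Let $\rho=p/L$ and $\Delta=\rho\sigma/2$. By (6), $\Delta=\Omega(\epsilon L^2)$ and $\gamma=o(\Delta)$.

**The MDP.** Every episode starts at $x1$. Action $a2$ has the constant law $\Delta$. Action $a1$ is initialized to $\bar H$. It draws $j$ uniformly from $\{0,\dots,L-1\}$ and moves to a uniformly random member of *group $j$*, a set of $2^j$ *inner states*.

At each inner state, the first action has the law of $\tilde U_1$ and the second has the constant law $-2\gamma$. Inner states thus have optimal value 0, and $a1$ has gap $\Delta$ at $x1$. If $m\ge2$, we also initialize the first action of the single state in group 0 to $\bar H$.

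**The inner states.** Draw in advance the target sequence of each inner state's first action. Call the state inflating if this sequence is inflating. By Lemma 4.3 and Chernoff's bound, every group has at least a fraction $p$ of inflating states with probability at least
$$c_1:=\prod_{j\ge0}\big(1-e^{-p2^j/4}\big)>0.$$
Condition on sequences for which this holds.

During the first $N$ episodes, every inner state has $V_2\ge-3\gamma$, by Lemma 4.1(a) applied to its second action. An inflating state plays only its first action in its first $8n$ visits. It therefore has $V_2\ge\sigma$ whenever its number of past visits lies in $[n,8n]$. If $m\ge2$, the state in group 0 has $V_2\ge\sigma$ for all visit counts in $[0,8n]$.

**The targets at $x1$.** Let $Z_1,Z_2,\dots$ be the i.i.d. destinations of the plays of $a1$, and let $y_1,y_2,\dots$ be the resulting targets. For $2nL<i\le N$, define $j(i)\in\{0,\dots,L-1\}$ by
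$$2n\le\frac{i-1}{L\,2^{j(i)}}<4n.$$
For $i\le2nL$, put $j(i)=0$.

Since $n\ge L^2$, Chernoff's bound and a union bound give the following with probability $1-o(1)$. For every $i\le N$, each state of group $j(i)$ occurs at most $8n$ times among $Z_1,\dots,Z_{i-1}$, and at least $n$ times if $i>2nL$.

The events "$Z_i$ is an inflating state of group $j(i)$" are independent, and each has probability at least $\rho$. Thinning them with independent coins gives i.i.d. Bernoulli($\rho$) variables $I_i$. Put $Y_i=-3\gamma+\sigma I_i$, which has mean $\bar\nu=2\Delta-3\gamma$.

**Case $m\ge2$.** With probability $1-o(1)$, we have $y_i\ge Y_i$ for all $i\le N$. By monotonicity and Lemma 4.1(b), with probability $1-o(1)$,
$$F_t^1(\bar H;y)\ge F_t^1(\bar\nu;Y)\ge2\Delta-4\gamma>\Delta\quad\text{for all }t\le N.$$

**Case $m=1$.** Now we only have $y_i\ge Y_i-\sigma\mathbb I[i\le2nL]$. The rule is linear, so
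$$F_t^1(q;y)=\alpha_t^0q+\sum_{i=1}^t\alpha_t^iy_i+B_t^1,$$
with deterministic nonnegative weights that sum to one. Let $v_t^2=\sum_{i=1}^t(\alpha_t^i)^2$.

For independent uniform signs $R_i$, the Paley–Zygmund inequality gives $\Pr(\sum_i\alpha_t^iR_i\le-v_t/2)\ge3/32$. Lemma 4.1(b), applied to these signs, thus forces $B_t^1\ge v_t/2-\gamma$ for all $t\le N$.

By Hoeffding's inequality, with probability $1-o(1)$ we have $\sum_i\alpha_t^i(I_i-\rho)\ge-v_t\sqrt L$ for all $t\le N$. By Cauchy–Schwarz, the first $2nL$ targets have total weight at most $v_t\sqrt{2nL}$. Using (6),
$$F_t^1(\bar H;y)\ge\bar\nu-\gamma+v_t\Big(\tfrac12-\sigma\sqrt L-\sigma\sqrt{2nL}\Big)\ge2\Delta-4\gamma>\Delta.$$

**Conclusion.** The table value of $a2$ is $\Delta$ until it is played. In both cases the agent therefore plays $a1$ in each of the first $N$ episodes. The expected regret is at least $c_1(1-o(1))N\Delta=\Omega(\epsilon KL^2)$, contradicting (A).

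If the rule does not depend on $h$, the test in Lemma 4.2 can be run at step 1. For $m=1$, every MDP used then has at most one wrong entry, and it is at step 1. If there is none, set an unreachable first-step entry to $H$. This is the Max-Optimal Initialization. ∎

## 5 Proof for the Upper Bounds

We adapt the recursion of Jin et al. [4]. Let $\alpha_t^0=\prod_{j\le t}(1-\alpha_j)$, $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$ and $B_t=\sum_{i=1}^t\alpha_t^ib_i$. For $\alpha_t=\frac{H+1}{H+t}$ and $t,i\ge1$, Lemma 4.1 of [4] states that
$$\frac1{\sqrt t}\le\sum_{i=1}^t\frac{\alpha_t^i}{\sqrt i}\le\frac2{\sqrt t},\qquad\max_{1\le i\le t}\alpha_t^i\le\frac{2H}t,\qquad\sum_{i=1}^t(\alpha_t^i)^2\le\frac{2H}t,\qquad\sum_{t\ge i}\alpha_t^i=1+\frac1H.\tag{9}$$

Write $Q^k,V^k$ for the tables at the start of episode $k$. Fix an entry, and suppose it is played in episodes $k_1<k_2<\cdots$. Let $q_t$ be its value after $t$ plays and $q^*$ its optimal value. The variables $\xi_i=r_h(x,a)+V_{h+1}^*(x_{h+1}^{k_i})-q^*$ are i.i.d., centered, and lie in an interval of length $H$. Under (2),
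$$q_t-q^*=\alpha_t^0(q_0-q^*)+\sum_{i=1}^t\alpha_t^i\big[(V_{h+1}^{k_i}-V_{h+1}^*)(x_{h+1}^{k_i})+\xi_i\big]+B_t.\tag{10}$$
Under the ratchet rule, (10) holds with "$\le$".

For fixed weights $u_i$, Hoeffding's inequality shows that
$$\Big|\sum_iu_i\xi_i\Big|\le H\sqrt{\iota\sum_iu_i^2}\tag{11}$$
fails with probability at most $2e^{-2\iota}$. We apply this to the weights $(\alpha_t^i)_{1\le i\le t}$ and $(\alpha_i)_{\tau<i\le t}$, for $0\le\tau<t\le K$.

At most $T$ entries are played. Listing them in order of first play, the identity of each is determined before any of its samples is seen. A union bound therefore gives (11) for all played entries and all these weights, with probability at least $1-T^{-2}$. The failure event adds at most 1 to the expected regret, so we assume (11).

### Proof Details

**Lemma 5.1 (Regret recursion).** *Let $\lambda\ge0$. Suppose $Q^k\ge Q^*-\lambda$ for all $k$, and $\sum_{t\ge i}\alpha_t^i\le1+1/H$ for all $i\ge1$. Put $\delta_h^k=(V_h^k-V_h^*)(x_h^k)+\lambda$ for $h\le H$, and $\delta_{H+1}^k=0$. Suppose that the entry played at each $(k,h)$, after $t$ earlier plays, satisfies*
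$$q_t-q^*\le\sum_{i=1}^t\alpha_t^i\delta_{h+1}^{k_i}+z_h^k,\qquad z_h^k\ge0.$$
*Then the sum of all gaps is at most $e(\lambda T+\sum_{k,h}z_h^k)$.*

*Proof.* By greedy play, the gap at $(k,h)$ plus $\delta_h^k$ is at most $q_t-q^*+\lambda$. Let $G_h$ be the sum of the gaps at step $h$. Since every $\delta_h^k$ is nonnegative, summing over $k$ gives
$$G_h+\sum_k\delta_h^k\le\Big(1+\frac1H\Big)\sum_k\delta_{h+1}^k+\sum_k(\lambda+z_h^k).$$
Multiply by $(1+1/H)^{h-1}$ and sum over $h$. ∎

*Proof of Theorem 2.* Let $t'=\min\{t,n\}$. Then $\sum_{i\ge1}(\alpha_t^i)^2\le t'/n^2$ and $\sum_{i\ge1}\alpha_t^i\ge t'/(2n)$. Hence
$$\Big|\sum_i\alpha_t^i\xi_i\Big|\le\frac{H\sqrt{\iota t'}}n\le B_t\le\frac1n\sum_{i\le n}b_i+b_n\le6H\sqrt{\iota/n}.$$
Backward induction on $h$ in (10) gives $Q^k\ge Q^*$. Also $\sum_{t\ge i}\alpha_t^i=1$. So Lemma 5.1 applies with $\lambda=0$ and $z_h^k=\alpha_t^0(q_0-q^*)+12H\sqrt{\iota/n}$. Since $\sum_{t\ge0}\alpha_t^0=n$, the regret is $O(mHn+HT\sqrt{\iota/n})$. Substituting $n$ proves the theorem. ∎

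*Proof of Theorem 3, upper bound.* By (9) and (11), for $t\ge1$,
$$\Big|\sum_i\alpha_t^i\xi_i\Big|<\kappa/\sqrt t\le B_t\le2\kappa/\sqrt t.$$
Thus $Q^k\ge Q^*$, with strict inequality at every entry that has been played.

The first exact action played at $(x,h)$ is greedy, so it is optimal. Its table value then stays above $V_h^*(x)$, and no other exact action at $(x,h)$ is ever played. So at most $SH+1$ entries are played.

Apply Lemma 5.1 with $\lambda=0$, taking $z_h^k=q_0-q^*$ for $t=0$ and $z_h^k=3\kappa/\sqrt t$ otherwise. By Cauchy–Schwarz, the regret is $O(H+\kappa\sqrt{(SH+1)T})=O(\kappa H\sqrt{SK})$. ∎

*Proof of Theorem 4.* We first show by backward induction on $h$ that $Q_h^k\ge Q_h^*-2\zeta(H-h+1)$.

Fix an entry at step $h$. Let $v$ be the largest multiple of $\zeta$ that is at most $q^*-2\zeta(H-h)$. Then $q_0\ge v$, and by induction the targets satisfy $y_i\ge v+\xi_i$. It suffices to show that $q_t>v-\zeta$ for all $t$.

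Suppose $t$ is the first time this fails, and let $\tau<t$ be the last earlier time with $q_\tau\ge v$. For $\tau<i\le t$ we have $\lceil q_{i-1}\rceil_\zeta\ge v>q_i$, so the update equals its linear term. This gives $q_i\ge\min\{q_{i-1},v\}+\alpha_i(\xi_i+b_i)$. With $W=\sum_{\tau<i\le t}\alpha_i^2$, (11) yields
$$q_t\ge v-H\sqrt{\iota W}+H^2\iota W/\zeta\ge v-\zeta/4,$$
a contradiction.

Now apply Lemma 5.1 with $\lambda=2\zeta H$. An exact entry never exceeds $\lceil q^*\rceil_\zeta$, so $z_h^k=\zeta$ suffices there. At a wrong entry, (10) allows $z_h^k=H$ for $t=0$ and $z_h^k=\sqrt{2H^3\iota/t}+B_t$ otherwise. By (9), $\sum_{t\le K}B_t\le2\sum_{i\le K}b_i=O(H^3\iota^2/\zeta)$. The regret is therefore
$$O\big(\zeta HT+mH+\sqrt{H^3\iota mT}+mH^3\iota^2/\zeta\big)=O(H^2\iota\sqrt{mT}).\qquad∎$$

## 6 Example Setup

Tkachuk et al. compare the frozen and unfrozen algorithms by simulation on a three-state gridworld. We give an environment where the difference can be proved, which supplies the lower bound in Theorem 3.

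Let $M=2K/(S-2)$ and $b=\kappa/\sqrt M$. The assumption on $K$ gives $b\le1/2$ and $M\ge4H^3S$. There are three kinds of states:

1. There are $S-2$ absorbing *corridors*. In each, one action pays $1/2$ and the others pay 0.
2. There is one absorbing *safe state*, where every action pays $1/2+b/4$.
3. Every episode starts at $x1$, where rewards are zero. Action $a1$ leads to a uniformly random corridor, and all other actions lead to the safe state.

The only wrong entry is $Q_1(x1,a1)=H$, and its gap is $(H-1)b/4$. This is the transfer scenario of [10], in which the source task is the same MDP without the entry $(x1,a1,1)$.

## 7 Example Results

*Proof of Theorem 3, lower bound.* Draw in advance the destinations of $K$ plays of $a1$. By Chernoff's bound, no corridor occurs more than $M$ times, with probability at least $1-Se^{-K/(3S)}\ge1/2$. Assume this event.

A corridor is deterministic and the bonuses are positive. Its table values therefore never fall below $Q^*$, and only its paying action is played. Let $u_h(j)\ge0$ be the value of $V_h-V_h^*$ there after $j$ passes. Then $u_h(0)=0$, $u_{H+1}=0$, and for $j\ge1$ and $h\ge2$,
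$$u_h(j)=\min\Big\{H-V_h^*,\ \sum_{i=1}^j\alpha_j^i\big(u_{h+1}(i-1)+b_i\big)\Big\}.$$
We have $H-V_h^*\ge H/2\ge Hb$. Also $b_1=\kappa\ge Hb$, and $b_i\ge b$ for $i\le M$. Backward induction on $h$ gives $u_h(j)\ge(H-h+1)b$ for $1\le j\le M$.

Now consider $a1$ at $x1$ after $t$ plays. For $t=0$, its value $H$ exceeds $V_1^*(x1)$. For $1\le t<4HS$, its value exceeds its optimal value by at least $B_t\ge\kappa/\sqrt{4HS}\ge Hb$.

For $t\ge4HS$, at most $S$ targets come from first visits to a corridor, and by (9) their total weight is at most $1/2$. Every other target is inflated by at least $(H-1)b$. So the excess is at least $(H-1)b/2$.

In every case the excess is larger than the gap, while the other actions at $x1$ keep their exact values. The agent thus plays $a1$ in all $K$ episodes. Its expected regret is at least $K(H-1)b/8=\Omega(\kappa H\sqrt{SK})$. ∎

On the same environment, the frozen algorithm has expected regret $O(\sqrt{H^2T\iota})$ by [10, Theorem 1], applied with failure probability $1/T$. Freezing therefore saves a factor of $\Omega(H\sqrt S)$, which confirms the effect suggested by their experiment.

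## 8 Discussion and Future Work

The state-independent square-root bound of [10] does not survive the removal of freezing. For $m\ge2$, the best state-independent regret over all TD rules is $m^{1/3}K^{2/3}$ up to logarithmic and horizon factors. For $m=1$ the same holds over all linear rules. The obstruction belongs to this class of algorithms and is not information-theoretic, as Theorem 4 shows.

Several questions remain open.

1. **Horizon and state dependence.** Theorems 1 and 2 differ by $H^{2/3}$ and logarithms. We did not optimize the constants or the requirement $S\ge K^6$, and we do not know the best TD rule for moderate $S$.
2. **One wrong entry and a nonlinear rule.** Our proof uses a second wrong entry to supply inflation during the first $2nL$ episodes. We do not know whether it is needed.
3. **Other forms of exploration.** Theorem 1 assumes greedy play and an update that sees only the old value, the target, the step and the count. It does not cover $\epsilon$-greedy or Boltzmann exploration [8], or rules that store further statistics.
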